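# The Smoothed Size of Dual Solutions of Multiple Objective Linear Programs and Application to Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the set-valued duality theory for linear programs with $q$ objectives, the dual supremum is attained in a finite set of vertices. We bound the expected size of this set when the constraint matrix is arbitrary (of full column rank) and only the right-hand side and one cost vector are random. Suppose that there are $m$ constraints, that the right-hand sides and the costs of the slacks have independent perturbations with densities at most $\varphi$ and $\psi$, and that the objective values at the vertices differ by at most $\Theta/2$. Then the bound is $q(1+m\sqrt{\varphi\psi\Theta})^{q-1}$. The exponent of $\varphi\psi$ is optimal for every $q$. Up to a factor $2(q-1)$, the bound also holds for the pivots of a dual simplex algorithm. We apply the method to portfolio selection with $n$ assets, $m\ge n$ smoothly distributed scenarios, the mean, and the Conditional Value at Risk at $q-1$ separated levels. Under a moment condition, the expected number of frontier facets with weights bounded away from zero is $O(m^{q-1})$, with a constant polynomial in $n$. The exponent of $m$ is optimal.

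## 1 Introduction

Heyde, Löhne and Tammer [9] gave multiple objective linear programming a dual problem whose feasible set is a polyhedron and whose supremum is attained in vertices. They had two uses in mind. One was a dual simplex algorithm. The other was to give an investor all the worst-case probability measures behind a mean–risk frontier. Both depend on the number of vertices that are needed. In the scalar theory one vertex suffices, but for two objectives the number can already be exponential (Murty [13]). Output-sensitive algorithms such as that of Bökler and Mutzel [6] do not remove this difficulty, since the output itself is large.

We show that large outputs are unstable, and we determine the rate at which noise destroys them. The constraint matrix is left untouched, so its sparsity and structure are preserved, and no condition number occurs. For noise of size $\sigma$ in the right-hand side and in the costs, and for bounded objective values, the expected number of dual vertices that are needed is $O((m/\sigma)^{q-1})$ for fixed $q$ (Theorem 4). Examples with $O(q\log(1/\sigma))$ constraints attain this order up to logarithmic factors (Theorem 6).

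The proof rests on a symmetry of the dual pair in [9]. To a primal vertex and a complementary dual vertex we attach a square matrix $J$ of order at most $q-1$. It is the derivative of the objective differences with respect to some right-hand sides. Its transpose is the derivative of the corresponding dual variables with respect to the weights. The first description bounds the expected sum of $|\det J|$, and the second bounds the expected sum of $1/|\det J|$. The Cauchy–Schwarz inequality then bounds the number of terms.

A second topic is the portfolio model of [9], extended to several risk levels. Here the randomness of the scenarios suffices and no perturbation has to be added (Theorem 11). For the bicriterial model we bound the whole frontier. For $q\ge3$ we count only the facets whose weights exceed a given $\delta>0$.

The closest earlier results concern two objectives and belong to the smoothed analysis of the simplex method begun by Spielman and Teng [19]. Random right-hand sides combined with random objectives were studied by Kelner and Spielman [12] and by Bach, Black, Huiberts and Kafer [1]. Bach and Huiberts [2] obtained the optimal noise dependence $\sigma^{-1/2}$ for perturbed constraint data and a completely random auxiliary objective. Their bound is polylogarithmic in $m$ and is not implied by ours.

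Our two sums are a multidimensional counterpart of the balance between edge lengths and angles of Huiberts, Lee and Zhang [10]. Case (b) of Lemma 3 extends a multiplier estimate used in [1, 2]. Conditioning on all but a few random coefficients is familiar from Beier and Vöcking [4]. For more than two objectives, the smoothed bounds that we know of rely on integrality; see Kelner and Nikolova [11] and Brunsch and Röglin [7]. Mean–risk frontiers were computed by parametric pivoting by Ruszczyński and Vanderbei [17]. For the related one-parameter problem of regression quantiles, Portnoy [14] proved a bound of order $m\log m$ in probability in fixed dimension.

Section 2 contains the general bound, and Section 3 shows that its exponent is optimal. Section 4 treats the portfolio problem.

## 2 Counting results

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and rows $a_i^T$, and let $M\in\mathbb R^{q\times n}$ have rows $M_l$. Let $b\in\mathbb R^m$ and $k=(1,\dots,1)^T\in\mathbb R^q$. Index sets used as subscripts select rows or coordinates. The problems of [9] are

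$$\text{(P)}\qquad \operatorname{Min}\mathcal M,\qquad \mathcal M:=M[\mathcal X]+\mathbb R^q_+,\quad \mathcal X:=\{x\mid Ax\ge b\},$$

$$\text{(D)}\qquad \operatorname{Max}\mathcal H[\mathcal U],\qquad \mathcal U:=\{(u,c)\ge0\mid k^Tc=1,\ A^Tu=M^Tc\},$$

where $\mathcal H(u,c):=\{y\mid c^Ty=b^Tu\}$, and Min and Max denote the weakly minimal and weakly maximal points. We call $\mathcal M$ the upper image.

A point $(u,c)\in\mathcal U$ solves (D) if and only if $c^TMx=b^Tu$ for some $x\in\mathcal X$ [9, Theorem 4]. Solutions that are vertices of $\mathcal U$ are called *extreme*. Every facet of $\mathcal M$ lies in $\mathcal H(u,c)$ for some extreme solution. If both problems are feasible, the extreme solutions attain the dual supremum [9, Lemma 12 and Theorem 20].

A *complementary pair* consists of a vertex $x$ of $\mathcal X$ and a vertex $(u,c)$ of $\mathcal U$ with $c^TMx=b^Tu$. Let $N$ be the number of these pairs. Every extreme solution of (D) occurs in a pair. So does every weakly efficient vertex of $\mathcal X$, because the points complementary to it form a nonempty face of $\mathcal U$. Thus $N$ also bounds the number of facets and the number of vertices of $\mathcal M$.

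A random vector $z$ is called *$\varphi$-bounded* if it has a density and, for every $I$, the conditional density of $z_I$ given the other coordinates is at most $\varphi^{|I|}$. Independent coordinates with densities at most $\varphi$ have this property. We fix $A$ and $M^0$ and make the following assumptions.

**(A1)** $M=M^0+kg^T$, where $b$ and $g\in\mathbb R^n$ are independent and $b$ is $\varphi$-bounded.

**(A2)** One of the following holds.

- (a) $g=A^T\eta$, where $\eta$ is $\psi$-bounded. In this case we put $\nu:=m$.
- (b) $g$ has a density $\pi$ with $\pi(g+ta_i)\ge e^{-\psi t}\pi(g)$ for all $g$, $i$ and $t\ge0$. In this case we put $\nu:=n$.

**(A3)** Almost surely $|(M_l-M_{l'})x|\le\Theta/2$ for all vertices $x$ of $\mathcal X$ and all $l,l'$.

In case (a), $\eta$ perturbs the costs of the slacks, or equivalently the sign constraints on $u$. Case (b) covers independent Laplace noise of scale $\varepsilon$, with $\psi=\max_i\|a_i\|_1/\varepsilon$.

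Both $b$ and $g$ have densities. Hence, almost surely, every vertex of $\mathcal X$ has exactly $n$ active constraints, and every vertex of $\mathcal U$ has exactly $n+1$ positive coordinates. For the second assertion, note that the equations of $\mathcal U$ read $A^Tu-(M^0)^Tc=g$ and $k^Tc=1$. We discard the exceptional null set.

We count the pairs according to the support of $c$. Fix $K\subseteq\{1,\dots,q\}$ with $|K|=d+1\ge2$. Let $M_*$ be one of the objectives in $K$, and let the rows of $D\in\mathbb R^{d\times n}$ be the differences between the other objectives in $K$ and $M_*$. The matrix $D$ is not random. The weights with support $K$ correspond to the points of

$$\Lambda:=\{\lambda\in\mathbb R^d\mid\lambda>0,\ \textstyle\sum_l\lambda_l<1\}.$$

For a basis $B$ of $A$ we put

$$x^B:=A_B^{-1}b_B,\qquad u^B(\lambda):=A_B^{-T}(M_*^T+D^T\lambda).$$

For $I\subseteq B$ with $|I|=d$, let $J_{B,I}$ consist of the columns of $DA_B^{-1}$ indexed by $I$. Then

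$$\frac{\partial (Dx^B)}{\partial b_I}=J_{B,I},\qquad \frac{\partial u^B_I}{\partial\lambda}=J_{B,I}^T.\tag{1}$$

We call $(B,I)$ a *corner* if $x^B\in\mathcal X$, the matrix $J_{B,I}$ is nonsingular, and the unique zero $\lambda$ of $u^B_I$ satisfies $\lambda\in\Lambda$ and $u^B_{B\setminus I}(\lambda)>0$.

**Lemma 1.** *The number of complementary pairs with $\operatorname{supp}c=K$ is at most the number of corners.*

*Proof.* Let $B$ be the active set of $x$. The support of $u$ lies in $B$ and has $n-d$ elements. Let $I$ be its complement in $B$. If $J_{B,I}^Th=0$ for some $h\ne0$, then moving $\lambda$ slightly in the directions $\pm h$ gives two points of $\mathcal U$ with midpoint $(u,c)$. This is impossible for a vertex. So $(B,I)$ is a corner, and it determines the pair. □

The next lemma uses only the randomness of $b$.

**Lemma 2.** $\displaystyle\ \mathbb E\sum_{\text{corners}}|\det J_{B,I}|\le\binom md(\varphi\Theta)^d.$

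*Proof.* Fix $I$, and condition on $g$ and on all $b_i$ with $i\notin I$. Consider the couples $(B,b_I)$ for which $(B,I)$ is a corner. We claim that the map $(B,b_I)\mapsto Dx^B$ is injective on them.

Let $(B,b_I)$ and $(B',b_I')$ give points $x$ and $x'$ with $Dx=Dx'$. Both points lie in the fixed polyhedron $\mathcal X'$ obtained by deleting the constraints in $I$. Let $\lambda$ be the weight of the first corner. Its multipliers vanish on $I$, so $x$ minimizes $M_*+\lambda^TD$ over $\mathcal X'$. Hence $M_*x\le M_*x'$, and equality follows by symmetry.

Thus $x'$ is a minimizer too. The multipliers on $B\setminus I$ are positive, so $A_{B\setminus I}(x'-x)=0$. It follows that

$$0=D(x'-x)=J_{B,I}A_I(x'-x).$$

Therefore $x'=x$. This gives $b'_I=b_I$ and then $B'=B$, which proves the claim.

By (1), the substitution $y=Dx^B$ has Jacobian $|\det J_{B,I}|$. By (A3), $y$ lies in a cube of volume $\Theta^d$. The conditional density of $b_I$ is at most $\varphi^d$. So the corners with the given $I$ contribute at most $\varphi^d\Theta^d$ in expectation. □

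Its counterpart uses only the randomness of $g$.

**Lemma 3.** $\displaystyle\ \mathbb E\sum_{\text{corners}}|\det J_{B,I}|^{-1}\le\binom\nu d\frac{\psi^d}{d!}.$

*Proof.* Condition on $b$ and let $B$ range over the feasible bases. Let $E_{B,I}(\lambda,t)$ be the event that $u^B(\lambda)>0$ and $u_i^B(\lambda)<t$ for all $i\in I$. For a corner and small $t$, the weights at which this event occurs form a parallelepiped of volume $t^d/|\det J_{B,I}|$, by (1). Fatou's lemma gives

$$\mathbb E\sum_{\text{corners}}|\det J_{B,I}|^{-1}\le\liminf_{t\downarrow0}\,t^{-d}\int_\Lambda\sum_{B,I}\mathbb P(E_{B,I}(\lambda,t))\,d\lambda.\tag{2}$$

Since $\operatorname{vol}\Lambda=1/d!$, it suffices to bound the integrand by $\binom\nu d(\psi t)^d$.

(a) Fix $I$ and all $\eta_i$ with $i\notin I$. For $B\supseteq I$, the vector $u^B_{B\setminus I}(\lambda)$ is then fixed, and $u^B_I(\lambda)$ is a translate of $\eta_I$. If $u^B_{B\setminus I}(\lambda)>0$, then $x^B$ is the unique minimizer of the weighted objective over $\mathcal X\cap\{A_Ix=b_I\}$. So at most one $B$ qualifies, and its event has probability at most $(\psi t)^d$. There are $\binom md$ sets $I$.

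(b) Fix $B$ and $I$. The translates of $E_{B,I}(\lambda,t)$ by the vectors $t\sum_{i\in I}j_ia_i$, with integers $j_i\ge0$, are disjoint subsets of $\{g\mid u^B(\lambda)>0\}$. Summing a geometric series gives

$$\mathbb P(E_{B,I}(\lambda,t))\le(1-e^{-\psi t})^d\,\mathbb P(u^B(\lambda)>0).$$

The events $\{u^B(\lambda)>0\}$ are disjoint, because each makes $x^B$ the unique minimizer. Each $B$ contains $\binom nd$ sets $I$. □

We can now prove the main result.

**Theorem 4** (size of the dual solution). *Let $\operatorname{rank}A=n$ and let (A1)–(A3) hold. Then*

$$\mathbb E N\le\sum_{d=0}^{q-1}\binom q{d+1}\left(\binom md\binom\nu d\frac{(\varphi\psi\Theta)^d}{d!}\right)^{1/2}\le q\left(1+\sqrt{m\nu\varphi\psi\Theta}\right)^{q-1}.$$

*Proof.* A support $K$ with one element belongs to at most one pair, since nondegeneracy makes both scalar solutions unique. For larger $K$, the Cauchy–Schwarz inequality gives

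$$\big(\mathbb E\,\#\text{corners}\big)^2\le\mathbb E\sum_{\text{corners}}|\det J_{B,I}|\ \cdot\ \mathbb E\sum_{\text{corners}}|\det J_{B,I}|^{-1}.$$

Apply Lemmas 1–3 and sum over $K$. The last inequality follows from $\binom q{d+1}\le q\binom{q-1}d$. □

The theorem also bounds the work of a dual simplex algorithm. From a complementary pair we may pivot along an edge of $\mathcal U$ that stays complementary to $x$. We may also pivot along an edge of $\mathcal X$ that stays complementary to $(u,c)$. The algorithm tries all these pivots at every pair that it reaches. This is a version of the usual parametric scheme; compare [16].

**Corollary 5.** *Under the assumptions of Theorem 4, the algorithm started at any complementary pair finds all extreme solutions of* (D) *and all weakly efficient vertices of $\mathcal X$. Its expected number of pivots is at most $2q(q-1)(1+\sqrt{m\nu\varphi\psi\Theta})^{q-1}$.*

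*Proof.* By nondegeneracy, the points of $\mathcal U$ complementary to a weakly efficient vertex $x$ form a simple polytope $\mathcal U_x$ of dimension $q-1$. The points of $\mathcal X$ complementary to an extreme solution form a simple pointed polyhedron of dimension at most $q-1$. So each pair admits at most $2(q-1)$ pivots, and pairs with a common member are connected by pivots.

The projections of the sets $\mathcal U_x$ to the weights cover the projection of $\mathcal U$, which is convex. Each weight has only one optimal $u$. Hence the intersection graph of the sets $\mathcal U_x$ is connected. Two of them that meet have a common vertex, so all pairs are reached. □

## 3 Optimality of the exponent

The following example folds an interval repeatedly, in the manner of Ben-Tal and Nemirovski [5]. A construction of this kind was used for a smoothed lower bound in [10].

**Theorem 6.** *Let $q\ge2$, $d=q-1$, $p\in\mathbb N$ and $\sigma=2^{-p}/(5(p+1))$. There is a problem with $m=2d(p+1)$ constraints that satisfies (A1), (A2)(a) and (A3) with $\varphi=\psi=1/\sigma$ and $\Theta=16d$, and whose upper image always has at least*

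$$2^{pd}\ge\big(5\sigma\log_2(1/\sigma)\big)^{-(q-1)}$$

*facets.*

*Proof.* Take $d$ blocks of variables $x^j_0,\dots,x^j_p$. In each block impose

$$\pm x_0\ge-1,\qquad x_i\pm x_{i-1}\ge-2^{-i}\quad(i=1,\dots,p).$$

The unperturbed objectives are

$$M^0_qx=\sum_{j=1}^d\Big(-x_0^j+\sum_{i=1}^p2^{-i}x^j_i\Big),\qquad M^0_jx=M^0_qx+2d\,x_0^j\quad(j\le d).$$

Let the perturbations of the right-hand sides and the coordinates of $\eta$ be independent and uniform on $[0,\sigma]$. Then $\|g\|_\infty\le4\sigma$, and (A3) holds.

In each block choose signs $s_1,\dots,s_p$, and make the constraints on $x_i-s_ix_{i-1}$ active. First ignore the perturbation. Putting $x_p=0$ gives $x_{i-1}=s_i(x_i+2^{-i})$, and $|x_i|\le2^{-i}-2^{-p}$ by downward induction. All other constraints have slack at least $2^{-p}$.

The dual equations for the active constraints of block $j$ are

$$u_p=2^{-p},\qquad u_i=2^{-i}+s_{i+1}u_{i+1},\qquad 2dc_j-1=-s_1u_1.$$

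They give $2^{-p}\le u_i\le2^{1-i}-2^{-p}$ and $|2dc_j-1|\le1-2^{-p}$.

The perturbation changes the slacks by at most $(2p+1)\sigma$. It changes $u_i$ and $2dc_j-1$ by at most $4(p+1)\sigma$. Both amounts are smaller than $2^{-p}$. So the slacks and the multipliers remain positive, and $0<c_j<1/d$ for $j\le d$. In particular $c>0$.

The optimal face for this weight has dimension $d$ and is parametrized by $(x_0^1,\dots,x_0^d)$. Its image is therefore a facet of $\mathcal M$. Different sign choices have different optimal faces, hence different weights and different facets. □

*Remark.* For these problems Theorem 4 gives $O((\sigma^{-1}\log(1/\sigma))^{q-1})$ for fixed $q$. Replacing $(b,M)$ by $(tb,M/t)$ changes $(\varphi,\psi)$ into $(\varphi/t,t\psi)$ and preserves $\Theta$ and $N$. So the exponent $(q-1)/2$ of $\varphi\psi$ is optimal for every ratio of the two noise levels.

## 4 An application to portfolio selection

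### 4.1 The model

There are now $n$ assets and $m$ equally likely scenarios. The columns $\ell^i$ of $L\in\mathbb R^{n\times m}$ are the vectors of losses, that is, of negative returns. Let $\mu$ be their mean, and let $Z:=L-\mu\mathbf 1^T$ have columns $z^i$. The portfolios form the simplex $\Delta:=\{x\ge0\mid\mathbf 1^Tx=1\}$.

Let $d=q-1\ge1$, let $1>\beta_1>\dots>\beta_d>0$, and put $\kappa_l:=(1-\beta_l)m$. We minimize over $\Delta$ the objectives

$$f_l(x):=\max\{x^TLp/\kappa_l\mid p\in[0,1]^m,\ \mathbf 1^Tp=\kappa_l\}\quad(l\le d),\qquad f_q(x):=\mu^Tx.$$

Here $f_l$ is the sampled Conditional Value at Risk at level $\beta_l$ [15]. For $q=2$ this is problem $(\mathrm P_M)$ of [9]. Let $F_\delta$ be the number of facets of the upper image whose normal $c$, scaled to $k^Tc=1$, has all coordinates greater than $\delta$. For $q=2$, $F_0$ is the number of segments of the efficient frontier.

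We call $L$ *$\sigma$-smooth* if it has a positive density $h$ such that $\log h(L)+\|L\|^2/(2\sigma^2)$ is convex, where the norm is the Frobenius norm. This is the semi-log-convexity studied in [8]. It is preserved by translations and mixtures. In particular, any random matrix plus independent Gaussian noise of variance $\sigma^2$ in each entry is $\sigma$-smooth. So are samples from a nondegenerate normal or Student distribution, for suitable $\sigma$. The scenarios need not be independent or identically distributed.

The differences of the rows of $L$ are called *spreads*. We measure them by

$$\rho:=\max_{j,j'}\Big(\frac1m\sum_i(z^i_j-z^i_{j'})^2\Big)^{1/2},\qquad\gamma:=1+\rho/\sigma.$$

**Lemma 7.** *Let $h$ be the density of a $\sigma$-smooth matrix, and let $H$ be a centered random matrix with $\mathbb E\|H\|^2\le\sigma^2$. Then $h(L)\le e^{1/2}\,\mathbb E\,h(L+H)$ for every fixed $L$.*

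*Proof.* Jensen's inequality for the convex function in the definition gives $\mathbb E\log h(L+H)\ge\log h(L)-1/2$. Apply Jensen's inequality again to the exponential function. □

From now on $L$ is $\sigma$-smooth, $2\le n\le m$, and $\kappa_{l+1}-\kappa_l>n$ for $l<d$. The letter $C$ denotes constants that depend only on $q$ and on an upper bound for $1/(1-\beta_1)$. In Sections 4.2 and 4.3 we make two further assumptions, which are removed in the proof of Theorem 11.

**(B1)** No $\kappa_l$ is an integer.

**(B2)** Given $Z$, the mean $\mu$ has a density $\pi$ with $\pi(\mu')\ge e^{-\|\mu'-\mu\|_1/\varepsilon}\pi(\mu)$ for all $\mu,\mu'$, where $\varepsilon:=\sigma/\sqrt{2nm}$.

### 4.2 Bases and corners

For $x\in\Delta$, let $S$ be its support. Let $B_l$ be the set of scenarios whose loss $x^T\ell^i$ equals the $\lceil\kappa_l\rceil$-th largest loss, and let $U_l$ be the set of those with a larger loss.

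The differences $\ell^i-\ell^{i'}$ along the edges of any forest have a joint density. Hence the following holds almost surely for all $x$. No more than $n$ scenarios have the same loss, so the sets $B_l$ are disjoint. Moreover, the equations $\mathbf 1^Tx=1$ and $x_j=0$ for $j\notin S$, together with $|B_l|-1$ equations expressing the ties in each $B_l$, are linearly independent.

If there are $n$ such equations, we call $T=(S,(B_l),(U_l))$ a *basis* and write $x=x^{(T)}$. The bases depend only on $Z$. For a basis and a weight $c>0$, consider the system

$$\mu+\sum_{l\le d}Zu_l=v\mathbf 1+w,\qquad\mathbf 1^Tu_l=c_l\quad(l\le d),\tag{3}$$

with $w_S=0$, $u_{li}=c_l/\kappa_l$ on $U_l$, and $u_{li}=0$ outside $B_l\cup U_l$. It has a unique solution, which is affine in $(c_1,\dots,c_d)$.

The *basic variables* are the asset variables $w_j$ for $j\notin S$, and the scenario variables $u_{li}$ and $c_l/\kappa_l-u_{li}$ for $i\in B_l$. For given $T$, they depend on $L$ only through the spreads. By linear programming duality, $x^{(T)}$ minimizes $c^Tf$ if and only if they are nonnegative. It is the unique minimizer if they are positive. The vectors $u_l/c_l$ are the worst-case probabilities of [9].

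A *corner* $(T,I)$ consists of a basis and a set $I$ of $d$ basic variables with two properties. Their Jacobian $J$ with respect to $(c_1,\dots,c_d)$ is nonsingular. At their common zero, $c$ and all other basic variables are positive. Let $\mathcal C_r$ be the set of corners with $r$ scenario variables in $I$ and all weights greater than $\delta$.

**Lemma 8.** *Almost surely $F_\delta\le\sum_{r=0}^d|\mathcal C_r|$.*

*Proof.* Let $c$ be the normal of a facet counted by $F_\delta$, and let $x$ be an extreme point of its optimal set. Then $x$ belongs to a basis $T$. Otherwise the support and the ties would persist on a segment through $x$, and $f$ would be affine there.

Suppose that the gradients of the basic variables vanishing at $c$ have rank less than $d$. Then $x$ remains optimal on a segment of weights with midpoint $c$. So does every point of the facet, which is impossible. Thus the rank is $d$.

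Let $e$ basic variables vanish. By (B1), every $B_l$ has a member whose two variables are both nonzero. So (3) expresses $\mu$ as an affine function of $d+n-e$ parameters. Given $Z$, this has probability zero if $e>d$. Hence $e=d$, and we have a corner with weight $c$. □

### 4.3 The two estimates

The constraints $x_j\ge0$ have no random right-hand side. We obtain one by translating the portfolio and absorbing the translation in the scenarios.

**Lemma 9.** $\displaystyle\ \mathbb E\Big[\sum_{\mathcal C_r}|\det J|\ \Big|\ \rho\Big]\le C\,(n^{1/2}m\gamma)^r\,(n^{3/2}m^{3/2}\gamma\rho)^{d-r}.$

*Proof.* Fix $I$. It names a set $I_1$ of $r$ scenarios and a set $I_2$ of $d-r$ assets. If $r<d$, also fix an asset $j_0\notin I_2$ and consider only bases with $j_0\in S$. There are at most $Cm^r(nm)^{d-r}$ such choices.

Condition on the spreads. Put $H_i:=\mathbf 1e_i^T$ for $i\in I_1$ and $H_j:=\mathbf 1(e_j-e_{j_0})^TZ$ for $j\in I_2$. These $d$ matrices depend only on the spreads, do not change them, and are almost surely linearly independent. Condition further on the affine space

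$$L=L^0+\sum_{i\in I_1}s_iH_i+\sum_{j\in I_2}s_jH_j,\qquad s\in\mathbb R^d.$$

Put $\tilde x:=x+\sum_{j\in I_2}s_j(e_j-e_{j_0})$. Up to a term independent of $i$, the loss of $x$ in scenario $i$ equals the loss of $\tilde x$ under $L^0$, plus $s_i$ if $i\in I_1$.

*A reduced problem.* At a corner let $p_l:=\kappa_lu_l/c_l$. For $i\in I_1$, all values $p_{li}$ lie in $\{0,1\}$ and are determined by $I$. At the level named in $I$, the value is given by the vanishing variable. It is $1$ for larger $\kappa_l$ and $0$ for smaller $\kappa_l$.

Define $\tilde f$ like $f$, but with the matrix $L^0$ and with these coordinates of $p$ held fixed. Consider $\tilde f$ on the set given by $\mathbf 1^T\tilde x=1$ and $\tilde x_j\ge0$ for $j\notin I_2\cup\{j_0\}$. This problem does not depend on $s$. The dual solution of the corner shows that its point $\tilde x$ minimizes $c^T\tilde f$. Put

$$y:=(\tilde f_l(\tilde x)-\tilde f_q(\tilde x))_{l\le d}.$$

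*The Jacobian.* For fixed $T$, both $\tilde x$ and $y$ are affine in $s$. Let $(u',w',v')$ solve (3) for $T$, the matrix $L^0$ and another weight $c'$. The vector $c_l'p_l/\kappa_l-u_l'$ is supported on $B_l$ and has sum zero. Multiplying (3) by $\tilde x$ and using the ties in $B_l$ therefore gives

$$c'^T\tilde f(\tilde x)=v'+\sum_{j\in I_2}w'_js_j+\sum_l\sum_{i\in I_1\cap B_l}\big(u'_{li}-c'_lp_{li}/\kappa_l\big)s_i.$$

Up to signs, the coefficients of $s$ are the variables in $I$ evaluated at $c'$. Differentiating in $c'$ and $s$ yields $|\det(\partial y/\partial s)|=|\det J|$.

*Injectivity.* Suppose that two corners, with data $(T,s)$ and $(T',s')$, give the same $y$. As in Lemma 2, $\tilde x'$ is then optimal for the weight of the first corner. By complementary slackness, it vanishes where $w>0$ and has equal losses under $L^0$ on each $B_l\setminus I_1$. These equations define the $d$-dimensional affine space traced by $\tilde x$ as $s$ varies with $T$ fixed. On that space $y$ is injective, so $\tilde x'=\tilde x$.

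Now $\tilde x$ determines $s$. We have $s_j=\tilde x_j$ for $j\in I_2$. For $i\in I_1$, the number $s_i$ is the difference between a prescribed order statistic of the losses outside $I_1$ and the loss in scenario $i$. Hence $s'=s$ and $T'=T$.

*Integration.* Let $s_{I_2}$ lie in a unit cube $Q$ of the integer grid. The difference of any two possible points $\tilde x$ is a combination of vectors $e_j-e_{j'}$ of total weight at most $d+1$. So $y$ lies in a cube of side $C\rho$.

Apply Lemma 7 to independent uniform changes of the parameters, of size at most $\sigma/(d\sqrt n)$ for $s_i$ and $1/(d\sqrt{nm}\,\gamma)$ for $s_j$. This is allowed because $\|H_i\|=\sqrt n$ and $\|H_j\|\le\sqrt{nm}\,\rho$. It shows that the conditional density of $s$ over $Q$ is at most

$$C(\sqrt n/\sigma)^r(\sqrt{nm}\,\gamma)^{d-r}\ \mathbb P\big(s_{I_2}\in Q+[-1,1]^{I_2}\big).$$

The probabilities sum to at most $3^d$ over all $Q$. Substitute $y$ for $s$, and sum over $Q$, $I$ and $j_0$. □

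For the second estimate, the obstacle is that the equations $\mathbf 1^Tu_l=c_l$ have no random right-hand side. We compare them with nearby equations.

**Lemma 10.** *For $0<\delta<1$,*

$$\mathbb E\Big[\sum_{\mathcal C_r}|\det J|^{-1}\ \Big|\ Z\Big]\le C\,(n^{5/2}m\gamma/\delta)^r\,(n^{3/2}m^{1/2}/\sigma)^{d-r}.$$

*For $q=2$ and $\delta=0$, this holds with $\log m$ in place of $1/\delta$.*

*Proof.* Fix $c$. For a basis $T$ and a set $I$ with $r$ scenario variables, let

$$P_{T,I}(c):=\lim_{t\downarrow0}t^{-d}\,\mathbb P(\text{all basic variables are positive, and those in }I\text{ are less than }t).$$

We need only consider sets $I$ that name no scenario twice and leave a nonempty part $G_l$ of each $B_l$ unnamed. For other sets the event is empty for small $t$, by (B1). The variables in $I$ then have a bounded continuous joint density, by (B2). So (2) and dominated convergence on compact sets of positive weights reduce the problem to bounding $\int\sum_{T,I}P_{T,I}(c)\,dc$.

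Replace the right-hand sides $c_l$ in (3) by variables $\theta_l$, keeping the bounds $c_l/\kappa_l$ fixed. The unknowns of $T$ then correspond to $(\mu,\theta)$ by an affine bijection. Let $\Omega_T$ be the set of $(\mu,\theta)$ for which all basic variables are positive. These sets are disjoint, because on $\Omega_T$ the point $x^{(T)}$ is the unique minimizer over $\Delta$ of

$$\mu^Tx+\sum_l\max\{x^TZu\mid0\le u_i\le c_l/\kappa_l,\ \mathbf 1^Tu=\theta_l\}.$$

In these coordinates, $P_{T,I}(c)$ is the integral of $\pi$ over the part of $\operatorname{cl}\Omega_T$ where $\theta_l=c_l$ for all $l$ and the variables in $I$ vanish. Put

$$\tau:=\min\{\delta/(4m),\ \varepsilon/(n\sqrt m\,\rho)\}.$$

We thicken this set in $2d$ directions.

- Each scenario variable in $I$ runs through $(0,\tau)$, and each asset variable in $I$ through $(0,\varepsilon)$.
- For each $l$, the coordinates in $G_l$ lie in a slice of constant sum of the cube $[0,c_l/\kappa_l]^{G_l}$. We contract this slice towards the farther of the two vertices $0$ and $(c_l/\kappa_l)\mathbf 1$, so that the sum changes by an amount in $(0,\tau)$.

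The contraction ratio is at least $1-1/(2|G_l|)$, so each slice keeps at least half its volume. Each of its points moves by at most $\tau$ in the $1$-norm. The coordinates of any $z^i$ differ by at most $\sqrt m\,\rho$. Hence, after absorbing multiples of $\mathbf 1$ in $v$, the mean moves by at most $3d\varepsilon$ in the $1$-norm. Each $\theta_l$ moves by at most $(d+1)\tau$. By (B2),

$$2^{-d}e^{-3d}\,\tau^{d+r}\varepsilon^{d-r}P_{T,I}(c)\le\int_{\Omega_T\cap\{|\theta_l-c_l|\le(d+1)\tau\ \forall l\}}\pi(\mu)\,d\mu\,d\theta.$$

The right-hand sides sum over $T$ to at most $(2(d+1)\tau)^d$. Each basis admits at most $Cn^d$ sets $I$. Thus

$$\sum_{T,I}P_{T,I}(c)\le Cn^d\tau^{-r}\varepsilon^{-(d-r)}.\tag{4}$$

Since $1/\tau\le Cn^{3/2}m\gamma/\delta$, the first assertion follows.

Now let $q=2$. The proof of (4) uses only $c_1\ge\delta$, and for $r=0$ the bound does not depend on $\delta$. For $r=1$, use (4) with $\delta=c_1$ on the range $c_1\ge m^{-2}$. Integration produces the factor $\log m$.

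For $c_1<m^{-2}$, fix the variable in $I$, its scenario $i$, and a second scenario $i'$. Consider the bases with $i,i'\in B_1$. For a given $\mu$, at most one of them has all its basic variables positive apart from those of $i$ and $i'$. Indeed, such a basis gives the unique minimizer under the additional condition that both scenarios lie at the quantile.

Translating $\mu$ along $z^i-z^{i'}$ modulo $\mathbf 1$ shifts the variables of $i$ and $i'$ and preserves all other basic variables. The geometric series argument of Lemma 3(b) therefore bounds the sum of $P_{T,I}(c)$ over these bases by $2n\sqrt m\,\rho/\varepsilon$. There are at most $2m^2$ choices. So this range of weights contributes at most $Cn^{3/2}m\gamma$. □

### 4.4 The size of the frontier

**Theorem 11.** *Let $L$ be $\sigma$-smooth, let $2\le n\le m$, and let $(\beta_l-\beta_{l+1})m>n$ for $l<q-1$. Then, for $0<\delta<1$,*

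$$\mathbb EF_\delta\le C\,\big(n^{3/2}m/\sqrt\delta\big)^{q-1}\,\mathbb E\gamma^{q-1}.$$

*For $q=2$, the whole frontier satisfies*

$$\mathbb EF_0\le C\,n^{3/2}m\sqrt{\log m}\ \mathbb E\gamma.$$

*The constant $C$ depends only on $q$ and $\beta_1$.*

*Proof.* Suppose first that (B1) and (B2) hold. The product of the bounds in Lemmas 9 and 10 is at most $C(n^3m^2\gamma^2/\delta)^d$, with $\log m$ in place of $1/\delta$ in the second case. The Cauchy–Schwarz inequality, conditionally on $\rho$, and Lemma 8 give both assertions.

To remove (B2), let $\xi\in\mathbb R^n$ be independent of $L$, with independent Laplace coordinates of scale $\varepsilon$. The matrix $L+\xi\mathbf 1^T$ is $\sigma$-smooth, satisfies (B2) and has the same $\rho$. Since $\mathbb E\|\xi\mathbf 1^T\|^2=\sigma^2$, Lemma 7 shows that the density of $L$ is at most $e^{1/2}$ times the density of $L+\xi\mathbf 1^T$. So the bounds carry over to $L$.

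To remove (B1), approximate the $\kappa_l$ by nonintegers. The upper images, cut off by a large box, converge in the Hausdorff metric. Their surface area measures then converge weakly [18, Section 4.2], so every facet normal of the limit is a limit of facet normals. Thus $F_\delta$ is lower semicontinuous in the levels, and Fatou's lemma completes the proof. □

For identically distributed scenarios with finite moments of order $\max\{2,q-1\}$, the factor $\mathbb E\gamma^{q-1}$ is bounded in $m$. The exponent of $m$ then depends on the number of objectives and not on the number of assets. Finally we show that this exponent cannot be lowered. The argument is related to the counting of random $k$-sets in [3].

**Theorem 12.** *Fix $q\ge2$ and the levels $\beta_l$, and let $n=q$ and $\delta=1/(2q)$. For all large $m$ there are independent normal scenarios with unit covariance (and different means) such that $\mathbb E\gamma^{q-1}=O(1)$ and $\mathbb EF_\delta=\Omega(m^{q-1})$.*

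*Proof.* Cut $\{1,\dots,m\}$ into $q$ consecutive blocks at the midpoints between neighboring members of $\kappa_1,\dots,\kappa_d,m$. Attach a vector $a^l\in\mathbb R^q$ to every index of block $l$. Choose these vectors so that the average over the first $\kappa_l$ indices (the last one counted fractionally) is $e_l$, and the average over all indices is $e_q$. This is a triangular system whose solution stays bounded as $m\to\infty$. For $i$ in block $l$ put

$$\ell^i:=Ra^l-lm\mathbf 1+g^i,$$

where the $g^i$ are independent standard normal vectors and $R$ is a large constant. Then $\mathbb E\gamma^d=O(1)$.

With probability tending to one, $\sum_i\|g^i\|\le2qm$ and the losses of every portfolio decrease from block to block. On this event, consider an interior portfolio $x$ without ties. Modulo $\mathbf 1$, we have $\nabla f_l(x)=Re_l+O(1)$, with an error bound independent of $R$. So, for large $R$, the point $x$ is optimal for a weight with all coordinates greater than $\delta$. Its optimal set $O(x)$ is a neighborhood of $x$ in $\Delta$ and is mapped onto a facet. Consequently

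$$F_\delta\ge\int_\Delta\frac{dx}{\operatorname{vol}O(x)}.$$

Fix $x$. Let $i_0$ be the scenario of rank $\lceil\kappa_1\rceil$ in the first block, and let $i_1,\dots,i_q$ be the next $q$ scenarios. These are central order statistics of a normal sample of size $\Omega(m)$. So their losses lie within $O(1/m)$ of each other with probability at least $1/2$.

The components of the $g^i$ orthogonal to $x$ are independent of these losses. With probability bounded below, the convex hull of the projections of $g^{i_1}-g^{i_0},\dots,g^{i_q}-g^{i_0}$ contains the unit ball of $x^\perp$.

Since $f_1$ is affine on $O(x)$, scenario $i_0$ has at least the loss of $i_1,\dots,i_q$ throughout $O(x)$. On the events just described, this forces $\operatorname{diam}O(x)=O(1/m)$. Hence $\operatorname{vol}O(x)=O(m^{-d})$ with probability bounded below, uniformly in $x$. Integration over $\Delta$ proves the theorem. □
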